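\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Monte Carlo Control Done Right}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo control estimates the value of an action by averaging the returns that followed it. With an upper confidence bound at every state, it becomes the algorithm known as MC-UCB, or as UCT with a transposition table. Does this algorithm find an optimal policy? If not, can another exploration rule make plain averaging work, and how fast? Dong, Wang and Ross conjectured that MC-UCB fails on some Markov decision process (MDP), while arguing that it converges whenever optimal play never revisits a state. We prove the conjecture, and we find the failure inside the class that was believed to be safe. On a deterministic acyclic MDP with three states, MC-UCB tries every action infinitely often and yet never plays an optimal episode, because different states explore in step. We remove this obstacle by adapting Boltzmann--Gumbel exploration, which perturbs each estimate at a scale set by its own count. On acyclic MDPs with horizon $H$, $K$ actions and $b$ successors per action, the regret of our rule after $T$ episodes is at most $c^H\sqrt{K^Hb^{H-1}T}$ for an absolute constant $c$. For deterministic transitions, this is optimal up to the value of $c$ among all rules that work state by state. When optimal play never revisits a state, the rule needs no tuning to learn all optimal action values.
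\end{abstract}

\section{Introduction}
Monte Carlo control is among the simplest methods of reinforcement learning \citep{SB18}. It stores one average return for each state--action pair, uses no model, and never updates one estimate from another. Although it is easy to describe, it is hard to analyze, since the returns being averaged come from a policy that keeps changing. Convergence results typically rely on exploring starts \citep{Tsi02,WYSR22}, and the finite-sample analysis of \citep{CRY24} concerns a modified version of that scheme.

When all episodes start from the same state, the learner has to explore on its own. A standard choice is to play, at state $s$, an action maximizing
\begin{equation}\label{eq:ucb}
 \hQ(s,a)+C\sqrt{\frac{\log N(s)}{N(s,a)}},
\end{equation}
where $\hQ(s,a)$ is the average return and $N(s)$, $N(s,a)$ are visit counts. On a tree this is UCT \citep{KS06}. When several paths lead to the same state, it is the most direct way to run UCT with a transposition table \citep{CBK08}. Dong, Wang and Ross \citep{DWR} call it MC-UCB and pose its convergence as an open question. They conjecture that it fails on some MDPs, and they state a convergence theorem for MDPs in which optimal play never revisits a state, a class that contains all finite-horizon MDPs.

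Rates of convergence are known on trees. Coquelin and Munos \citep{CM07} analyze bonuses that grow exponentially with the height of a node. Shah, Xie and Xu \citep{SXX} use a polynomial bonus to obtain a bias of $O(T^{-1/2})$ at the root after $T$ episodes, and Dam, Maillard and Kaufmann \citep{DMK24} extend this to random transitions. These analyses use the fact that every visit to a node comes from its only parent. In a general MDP, an action sees just a \emph{subsequence} of the visits to the next state, and a good average over all visits says little about a short subsequence.

We first show that this obstacle is real. MC-UCB can have inconsistent estimates with two states, and linear regret with three, in deterministic acyclic MDPs. This proves the conjecture of \citep{DWR} and disproves the convergence theorem stated there. We then give an exploration rule whose loss on \emph{any} predictable set of $m$ visits to a state is of order $\sqrt m$, however many other visits take place. This yields regret of order $\sqrt T$ uniformly over acyclic MDPs of a given size, together with a lower bound of the same order. To our knowledge, it is the first such bound for Monte Carlo control with plain averages beyond trees. For the new rule we also prove convergence, with a rate, when optimal play never revisits a state.

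The rule and its analysis grow out of the Boltzmann--Gumbel exploration of Cesa-Bianchi, Gentile, Lugosi and Neu \citep{CGLN17}. Their idea is to give each arm an independent perturbation scaled by its own count, and to bound the odds against choosing the optimal arm by a single moment of its estimation error. What we exploit is that neither step refers to the number of elapsed rounds.

\section{The episodic control problem}
We consider an MDP with finitely many states, all reachable from an initial state $s_0$, and at most $K$ actions per state. In each episode $t=1,2,\dots$, the learner starts at $s_0$ and the following steps are iterated:
\begin{enumerate}
 \item The learner picks an action $a$ at the current state $s$.
 \item A nonnegative reward and a next state (or the end of the episode) are drawn from a distribution that depends only on $(s,a)$.
 \item Both are revealed to the learner.
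\end{enumerate}
We assume that, under every policy, the episode almost surely ends and has total reward $G_t\le1$. The optimal values $V(s)$ and $Q(s,a)$ then lie in $[0,1]$. The gap of an action is $\Delta(s,a)=V(s)-Q(s,a)$, and an action is optimal if its gap is zero. The regret is
\[
 R_T=TV(s_0)-\sum_{t=1}^T\E[G_t],
\]
so $R_T/T$ is the bias of the average return as an estimate of $V(s_0)$.

When an episode ends, each pair $(s,a)$ played in it records one \emph{return}: the total reward collected from its first play onwards. We write $N(s,a)$ for the number of recorded returns, $\hQ(s,a)$ for their average, and $N(s)=\sum_aN(s,a)$. The index rules below choose an action with $N(s,a)=0$ whenever there is one.

The MDP is \emph{acyclic with horizon $H$} if every state has a known height $h(s)\in\{1,\dots,H\}$ that strictly decreases along transitions. In this case, $b\ge1$ denotes a bound on the number of states to which one action can lead. More generally, following \citep{WYSR22,DWR}, the MDP is \emph{feed-forward} if the transitions that are possible under optimal actions form an acyclic graph. Suboptimal actions may then create cycles.

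\section{Monte Carlo control done wrong}
A state that follows~\eqref{eq:ucb} tries its apparently bad actions at predictable times. If two states use the same times, the upstream state blames its own action for the exploration of the downstream one. A similar synchronization of UCB learners is known to produce collusion in pricing games \citep{HMP21,DPS24}. In graph search, a counterexample was known for a different scheme, which updates all ancestors of a state \citep{SCM12}. Here only the pairs actually played are updated.

\subsection{The estimates can be inconsistent}
A very small example already settles the conjecture of \citep{DWR}.

\begin{proposition}\label{prop:two}
For every $C>0$ there is a deterministic acyclic MDP with two states on which MC-UCB, with any tie-breaking, does not satisfy $\hQ\to Q$.
\end{proposition}
\begin{proof}
The initial state $s$ has two actions, both leading to $s'$ with reward $0$. The two actions of $s'$ end the episode with rewards $x$ and $0$. Choose $x\in(0,1]$ different from all the numbers $C\sqrt{\log t}\,(k^{-1/2}-(t-k)^{-1/2})$ with integers $1\le k<t$. The first two episodes pair each action of $s$ with a different action of $s'$. From then on, by induction, paired actions have the same counts and averages. No tie occurs, by the choice of $x$, so paired actions are always played together. One action of $s$ thus keeps the estimate $0$, although its value is $x$.
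\end{proof}

The same argument applies to any deterministic rule that is used, with the same tie-breaking, at both states.

\subsection{The regret can be linear}
In Proposition~\ref{prop:two} the error is harmless, because both actions of $s$ are optimal. To make it costly, we synchronize two states whose apparent gaps are different. We use a scaling property of~\eqref{eq:ucb}: dividing the counts of the actions by four doubles their bonuses. Consider the following deterministic MDP with initial state $u$.
\begin{center}
\begin{tabular}{cccc}
\toprule
state & actions & reward & next state\\
\midrule
$u$ & $1$ & $1/4$ & $w$\\
$u$ & $2$ & $0$ & $v$\\
$v$ & $1$ & $1/2$ & $w$\\
$v$ & $2,3,4$ & $0$ & $w$\\
$w$ & $1,3,4,5$ & $1/2$ & end\\
$w$ & $2$ & $0$ & end\\
\bottomrule
\end{tabular}
\end{center}
Here $V(u)=Q(u,2)=1$ and $Q(u,1)=3/4$.

\begin{theorem}\label{thm:linear}
There is a set $\mathcal E\subset[2,\infty)$ of Lebesgue measure less than $1/50$ such that the following holds for every $d\in[2,\infty)\setminus\mathcal E$. Run MC-UCB on this MDP with $C=1/(4d)$, breaking ties in favor of the lowest label. Then every action is played infinitely often, but $\hQ(u,1)=3/4$ and $\hQ(u,2)=1/2$ after every episode $t\ge2$, and $R_T\ge T/4$ for all $T$.
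\end{theorem}
\begin{proof}
Let $\Phi_t(x,y)=\sqrt{\log t}\,(x^{-1/2}-y^{-1/2})$. For integers $j\ge1$ and $t>4j$ we have $t-4j\le4\lfloor(t-j)/4\rfloor\le t-j$. Hence the interval
\[
 J_{t,j}=\Bigl[\Phi_t(4j,\,t-4j),\ \Phi_t\bigl(4j,\,4\lfloor(t-j)/4\rfloor\bigr)\Bigr]
\]
has length at most $\frac32j\sqrt{\log t}\,(t-4j)^{-3/2}$. Let $\mathcal E$ be the part of $[2,\infty)$ covered by these intervals. An interval can meet $[2,\infty)$ only if $j\le(\log t)/16$, and then $t-4j\ge t/2$. Summing over $j$, the measure of $\mathcal E$ is at most
\[
 \frac{4.5}{256}\sum_{t\ge e^{16}}\frac{(\log t)^{5/2}}{t^{3/2}}
 \le\frac{4.5}{256}\left(1024e^{-24}+\int_{16}^\infty x^{5/2}e^{-x/2}\,dx\right)<\frac1{50}.
\]
In the last step, the bound $x^{5/2}\le1024e^{5(x-16)/32}$ shows that the integral is at most $1$.

Fix $d\in[2,\infty)\setminus\mathcal E$, and call actions $1,3,4,5$ of $w$ \emph{good}. We claim that every episode has one of three types:
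\begin{itemize}
 \item[(I)] action $1$ at $u$ and a good action at $w$, with total reward $3/4$;
 \item[(II)] action $2$ at $u$, one of $2,3,4$ at $v$, and a good action at $w$, with total reward $1/2$;
 \item[(III)] action $2$ at $u$, action $1$ at $v$, and action $2$ at $w$, with total reward $1/2$.
\end{itemize}
We prove this by induction, together with the claim that after $t\ge5$ episodes the count $k=N(u,2)$ satisfies
\begin{equation}\label{eq:inv}
 \log t<d^2(k+1).
\end{equation}
Episode $1$ has type I and episode $2$ has type III. In episodes $3,4,5$, state $w$ tries its remaining good actions and $v$ can only try its actions $2,3,4$, so these episodes have type I or II. Also,~\eqref{eq:inv} holds for $t=5$.

Suppose that both claims hold after $t\ge5$ episodes. Then $\hQ(u,1)=3/4$ and $\hQ(u,2)=1/2$. All returns recorded at $v$ equal $1/2$, so $v$ plays its actions in cyclic order. Consequently $j=N(w,2)$ equals $\lceil k/4\rceil$, and the next action of $v$ is $1$ exactly when $k=4j$. The good actions are also used in cyclic order, so their smallest count is $i=\lfloor(t-j)/4\rfloor$. Since $N(u)=N(w)=t$, in episode $t+1$:
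\begin{itemize}
 \item $u$ plays action $2$ if and only if $\Phi_t(k,t-k)>d$;
 \item $w$ plays action $2$ if $\Phi_t(4j,4i)>d$, and a good action if $\Phi_t(4j,4i)<d$.
\end{itemize}
If $k=4j$, the two values of $\Phi_t$ are the endpoints of $J_{t,j}$. As $d\notin J_{t,j}$, both states play action $2$ or neither does, and the episode has type III or I. If $k<4j$, then~\eqref{eq:inv} gives $\Phi_t(4j,4i)<\sqrt{(\log t)/(k+1)}<d$, and the episode has type I or II.

It remains to propagate~\eqref{eq:inv}. If $u$ plays action $2$, the right-hand side grows by $d^2\ge4$ and the left-hand side by less than $1$. Suppose instead that $u$ plays action $1$ and that $\log(t+1)\ge x$, where $x=d^2(k+1)\ge8$. Then $k\le x/4$, $t-k\ge e^x/2$ and $\log t\ge x-1$. Thus $\Phi_t(k,t-k)>0$ and
\[
 k\,\Phi_t(k,t-k)^2\ge\left(1-2\sqrt{\frac{k}{t-k}}\right)\log t\ge\left(1-\sqrt{2x}\,e^{-x/2}\right)(x-1)>x-2>d^2k .
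\]
So $u$ plays action $2$, a contradiction. This completes the induction.

No episode earns more than $3/4$, so $R_T\ge T/4$. By~\eqref{eq:inv} we have $k\to\infty$, and $k=O(\log t)$ because $u$ plays action $2$ only if $d^2k<\log t$. Hence every action is played infinitely often.
\end{proof}

The theorem uses a constant $C\le1/8$ and fixed tie-breaking, whereas Proposition~\ref{prop:two} needs neither. If rewards are not normalized, as in \citep{DWR}, multiplying them by $4Cd$ gives linear regret for any prescribed $C$. Both examples contradict Theorem~1 of \citep{DWR}. Its proof applies an induction hypothesis about the average of all returns from a state to the subsequence of those returns that follow one particular action. The examples show that this step can fail.

\section{Monte Carlo control done right}
Boltzmann--Gumbel exploration \citep{CGLN17} adds $CZ/\sqrt N$ to the empirical mean of an arm with $N$ samples, where $Z$ is a fresh Gumbel variable. Its analysis needs an exponential moment of the estimation error. Our estimates absorb the losses of other learners, and we will control only their polynomial moments. We therefore keep the scale $1/\sqrt N$ and exponentiate the perturbation.

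Fix $\alpha\ge4$ and a constant $C(s)>0$ for each state. At every visit to $s$, draw independent variables $Z(a)$ with distribution function $\exp(-e^{-z})$, and play an action maximizing
\begin{equation}\label{eq:rule}
 \hQ(s,a)+\frac{C(s)}{\sqrt{N(s,a)}}\,Y(a),\qquad\text{where }Y(a)=\exp\left(\frac{Z(a)-\log K}{\alpha}\right).
\end{equation}
We call this algorithm \emph{Boltzmann--Gumbel control} (BGC). Note that, for $y>0$,
\begin{equation}\label{eq:tail}
 \Prob[Y(a)\le y]=\exp(-y^{-\alpha}/K)\qquad\text{and}\qquad\Prob\bigl[\max_aY(a)>y\bigr]\le y^{-\alpha}.
\end{equation}
Thus $Y(a)$ has a Fr\'echet law, which has been used for heavy-tailed bandits in \citep{LYLO20}. The shift by $\log K$ plays the role of the exploration probability $1/K$ in \citep{JYXX23}. As in \citep{SXX}, we propagate polynomial concentration from one level to the next, and as in \citep{CM07}, our constants grow exponentially with the height.

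\begin{theorem}\label{thm:main}
In an acyclic MDP with horizon $H$, run BGC with $C(s)=C_{h(s)}$, where
\[
 C_h=4(\alpha+3)^{2H}\bigl(72\sqrt{Kb}\bigr)^{h-1}.
\]
Then $R_T\le37\,C_H\sqrt{KT}$ for all $T$. In particular, for $\alpha=4$ and an absolute constant $c$,
\[
 R_T\le c^H\sqrt{K^Hb^{H-1}T}.
\]
Moreover, for every pair $(s,a)$, the average of its first $k$ returns estimates $Q(s,a)$ with mean squared error at most $C_{h(s)}^2/k$.
\end{theorem}

The bound involves neither the gaps nor the number of states, has no logarithmic factor, and does not require knowing $T$. We have not optimized the constants. Methods that bootstrap, such as optimistic Q-learning \citep{JABJ18}, have regret polynomial in $H$. The next result shows that no exploration rule working state by state can achieve this for Monte Carlo control.

Call a rule \emph{local} if its choice at a state depends only on the identity of the state, the episode number, the past actions and returns at that state, and fresh randomness. This covers $\ve$-greedy and Boltzmann exploration with any schedule, as well as MC-UCB and BGC.

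\begin{theorem}\label{thm:lower}
Let $K\ge2$, $H\ge1$ and $T\ge K^H$. For every local rule there is an acyclic MDP with horizon $H$, $H$ states and deterministic transitions on which $R_T\ge\frac1{24}\sqrt{K^HT}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For deterministic transitions, the minimax regret of local rules is therefore $\sqrt{K^HT}$ up to a factor $2^{O(H)}$.

Finally, BGC inherits from \citep{CGLN17} a tolerance to constants that are chosen too small. This lets us drop both the tuning and the acyclicity.

\begin{theorem}\label{thm:ff}
In a feed-forward MDP, run BGC with any $\alpha\ge4$ and any positive constants $C(s)$. Then $\hQ(s,a)\to Q(s,a)$ almost surely for every pair, and
\[
 R_T=O\bigl(T^{2/(\alpha+2)}\bigr),
\]
where the implied constant depends on the MDP and the parameters.
\end{theorem}

Under the assumptions of Section~2, BGC thus has the convergence property that was claimed for MC-UCB. We make no claim about MDPs in which optimal play has cycles.

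\section{Analysis}
We first study a single state, and then derive Theorems~\ref{thm:main} and~\ref{thm:ff} by induction. The three-term decomposition below follows \citep{CGLN17}, which in turn builds on Agrawal and Goyal \citep{AG13}. We write $\norm{\cdot}_p$ for the $L^p$ norm and $x_+=\max\{x,0\}$. By Burkholder's inequality \citep{Bur88} and the triangle inequality in $L^{p/2}$, martingale differences $M_k$ satisfy
\begin{equation}\label{eq:burk}
 \Bigl\|\sum_kM_k\Bigr\|_p\le(p-1)\Bigl(\sum_k\norm{M_k}_p^2\Bigr)^{1/2}\qquad\text{for all }p\ge2.
\end{equation}

Let $\hQ^{(k)}(s,a)$ be the average of the first $k$ returns of $(s,a)$. Its upward and downward errors are
\[
 U_k(s,a)=\bigl(\hQ^{(k)}(s,a)-Q(s,a)\bigr)_+,\qquad D_k(s,a)=\bigl(Q(s,a)-\hQ^{(k)}(s,a)\bigr)_+ .
\]
Both are set to zero if fewer than $k$ returns are ever recorded. Fix a state $s$, write $C=C(s)$, and let $p\ge2$ and $B\ge\max\{C,p^2\}$. We say that $s$ is \emph{$(p,B)$-accurate} if, for some optimal action $a^*$, all actions $a$ and all $k\ge1$,
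\begin{equation}\label{eq:acc}
 \norm{U_k(s,a)}_{(\alpha+3)p}\le\frac B{\sqrt k},\qquad\norm{D_k(s,a^*)}_{(\alpha+3)p}\le\frac B{\sqrt k}.
\end{equation}
In that case we put $\kappa=K(B/C)^\alpha\ge K$.

A \emph{marking} of $s$ is a random set of visits to $s$, at most one per episode, such that whether a visit is marked is known before its perturbations are drawn. We number the marked visits $i=1,2,\dots$, and sums over $i$ include only visits that occur. Let $A_i$ be the action played at the $i$-th marked visit, and let $N_i(a)$ and $\hQ_i(a)$ be the counts and averages in use there. Since marked visits lie in different episodes,
\begin{equation}\label{eq:distinct}
 \text{the pairs }\bigl(A_i,N_i(A_i)\bigr)\text{ are distinct.}
\end{equation}
A marked visit is \emph{regular} if all counts at $s$ are positive. By~\eqref{eq:distinct}, at most $K$ marked visits are not regular.

Fix $\ve\in(0,1]$. At a regular visit, let $I_i$ be the maximal index in~\eqref{eq:rule}, and define
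\[
 O_i=\bigl(\hQ_i(A_i)-Q(s,A_i)-\ve\bigr)_+,\qquad L_i=\bigl(V(s)-I_i-\ve\bigr)_+,\qquad \psi_i=I_i-\hQ_i(A_i).
\]
At the other marked visits, set all three to zero. As gaps are at most $1$, every regular visit satisfies
\begin{equation}\label{eq:decomp}
 \Delta(s,A_i)\le2\ve+O_i+L_i+\min\{1,\psi_i\}.
\end{equation}
The three random terms correspond to three reasons for a bad choice:
\begin{itemize}
 \item $O_i$ is positive when the chosen action is overestimated.
 \item $L_i$ is positive when the optimal action is underestimated and its perturbation fails to make up for it.
 \item $\psi_i$ is large when the chosen action won through a large perturbation.
\end{itemize}
The next three lemmas bound these terms for a $(p,B)$-accurate state and an arbitrary marking. They are proved in the appendix.

\begin{lemma}\label{lem:over}
$\norm{\sum_iO_i}_p\le4KB^2/\ve$.
\end{lemma}

\begin{lemma}\label{lem:odds}
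$\norm{\sum_iL_i}_p\le6\kappa B^2/\ve$.
\end{lemma}

\begin{lemma}\label{lem:pert}
$\bigl\|\sup_{m\ge0}\sum_{i\le m}\bigl(\min\{1,\psi_i\}-8\ve\bigr)\bigr\|_p\le5KB^2/\ve$.
\end{lemma}

Together they give the property on which both theorems rest.

\begin{proposition}\label{prop:key}
If $s$ is $(p,B)$-accurate, then for every marking and every $\ve>0$,
\[
 \Bigl\|\sup_{m\ge0}\sum_{i\le m}\bigl(\Delta(s,A_i)-10\ve\bigr)\Bigr\|_p\le\frac{16\kappa B^2}{\ve}.
\]
In particular, $\bigl\|\sum_{i\le m}\Delta(s,A_i)\bigr\|_p\le26B\sqrt{\kappa m}$ for every $m\ge1$.
\end{proposition}
\begin{proof}
For $\ve>1$ the supremum is zero. For $\ve\le1$, apply the three lemmas to~\eqref{eq:decomp}, and add $K\le\kappa B^2/\ve$ for the visits that are not regular. The second claim follows with $\ve=B\sqrt{\kappa/m}$.
\end{proof}

No deterministic rule that plays a suboptimal action infinitely often has this property, since one could mark exactly the visits at which it is about to do so.

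\subsection{The proof of Theorem~\ref{thm:main}}
Let $p_h=2(\alpha+3)^{H-h}$ for $0\le h\le H$. Then $C_h\ge p_0^2\ge2p_0H$ for all $h\ge1$. We show by induction on $h$ that every state $s$ of height $h$ satisfies
\begin{equation}\label{eq:ind}
 \norm{U_k(s,a)+D_k(s,a)}_{p_{h-1}}\le C_h/\sqrt k\qquad\text{for all $a$ and $k$}.
\end{equation}
This makes $s$ a $(p_h,C_h)$-accurate state with $\kappa=K$. It also gives the claim on the mean squared error, since every pair records infinitely many returns (see Section~\ref{sec:ff}).

Fix $(s,a)$ and $k$. For the $\ell$-th play of $(s,a)$, let $X_\ell$ be its return and let $\Gamma_\ell$ be the sum of the gaps of the later actions in that episode. Put $\zeta_\ell=X_\ell-Q(s,a)+\Gamma_\ell$, and let $\zeta_\ell=\Gamma_\ell=0$ if the play does not occur. Denote by $(S_j,a_j,r_j)_{j\ge0}$ the states, actions and rewards from this play onwards. With $V=0$ at the end of the episode, telescoping gives
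\[
 \zeta_\ell=\sum_{j\ge0}\bigl(r_j+V(S_{j+1})-Q(S_j,a_j)\bigr).
\]
So the $\zeta_\ell$ are martingale differences, and their definition shows that $|\zeta_\ell|\le H$. By~\eqref{eq:burk},
\[
 \Bigl\|\sum_{\ell\le k}\zeta_\ell\Bigr\|_{p_{h-1}}\le p_0H\sqrt k\le\tfrac12C_h\sqrt k .
\]
For $h=1$ we have $\Gamma_\ell=0$, and~\eqref{eq:ind} follows.

Now let $h>1$. For $1\le j<h$, at most $b(Kb)^{j-1}$ states can be reached exactly $j$ steps after $(s,a)$, and each has height at most $h-j$. For each such pair $(j,s')$, mark the visits to $s'$ that occur $j$ steps after one of the first $k$ plays of $(s,a)$. For a given $j$, these markings contain at most $k$ visits in total. Apply Proposition~\ref{prop:key} to each of them with $2^{-j}\ve$ in place of $\ve$. Since $p_{h(s')}\ge p_{h-1}$, we get
\begin{align*}
 \Bigl\|\sum_{\ell\le k}\Gamma_\ell\Bigr\|_{p_{h-1}}
 &\le10\ve k+\sum_{j=1}^{h-1}b(Kb)^{j-1}\,\frac{16KC_{h-j}^2}{2^{-j}\ve}\\
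 &\le10\ve k+\frac{16C_h^2}{\ve}\sum_{j\ge1}\Bigl(\frac2{72^2}\Bigr)^j
 \le10\ve k+\frac{C_h^2}{160\,\ve}.
\end{align*}
For $\ve=C_h/(40\sqrt k)$ the right-hand side equals $\frac12C_h\sqrt k$. As $k(U_k+D_k)\le|\sum_{\ell\le k}\zeta_\ell|+\sum_{\ell\le k}\Gamma_\ell$, this proves~\eqref{eq:ind}.

By the same telescoping, $R_T$ is the expected sum of all gaps incurred in the first $T$ episodes. For $0\le j<H$, at most $(Kb)^j$ states can be reached $j$ steps after the start, each of height at most $H-j$. Marking these visits and arguing as above,
\[
 R_T\le20\ve T+\frac{16KC_H^2}{\ve}\sum_{j\ge0}\Bigl(\frac2{72^2}\Bigr)^j\le20\ve T+\frac{17KC_H^2}{\ve}.
\]
Taking $\ve=C_H\sqrt{K/T}$ gives the regret bound. \qed

\subsection{The proof of Theorem~\ref{thm:ff}}\label{sec:ff}
\paragraph{Every pair is played infinitely often.}
Suppose that $s$ is visited infinitely often. All its actions are eventually tried. After that, an action $a$ with count $k$ is chosen whenever $C(s)Y(a)/\sqrt k>1+C(s)$ and all other $Y(a')$ are at most $1$. This event has a positive probability that depends only on $s$ and $k$. By the conditional Borel--Cantelli lemma, the count of $a$ almost surely does not stay at $k$ forever. By the same lemma, every possible successor of $s$ is visited infinitely often. The claim follows because all states are reachable from $s_0$.

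\paragraph{Upward errors.}
Each return of $(s,a)$ lies in $[0,1]$ and has conditional mean at most $Q(s,a)$. Hence~\eqref{eq:burk} gives $\norm{U_k(s,a)}_p\le p/\sqrt k$ for all $p\ge2$.

\paragraph{Downward errors.}
Let $\Delta_0$ be the smallest positive gap, or $1$ if there is none. Consider the play of $(s,a)$ that produces its $\ell$-th return $X_\ell$. Its \emph{run} consists of the subsequent visits in that episode, up to and including the first one at which a suboptimal action is chosen. Let $\chi_\ell$ be the indicator that such a choice occurs. If $\chi_\ell=0$, put $\widetilde X_\ell=X_\ell$. Otherwise, let $\widetilde X_\ell$ be the reward collected from the play of $(s,a)$ until just before that choice, plus the value $V$ of the state where it is made.

Since the MDP is feed-forward, a run visits each state at most once. Optional stopping shows that $\widetilde X_\ell\in[0,2]$ has conditional mean $Q(s,a)$. Moreover, $X_\ell\ge\widetilde X_\ell-\chi_\ell$. By~\eqref{eq:burk},
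\begin{equation}\label{eq:down}
 k\norm{D_k(s,a)}_p\le2p\sqrt k+\Bigl\|\sum_{\ell\le k}\chi_\ell\Bigr\|_p .
\end{equation}
For each state $s'$, its visits within the first $k$ runs form a marking with at most $k$ elements. The sum $\sum_{\ell\le k}\chi_\ell$ is at most $1/\Delta_0$ times the total gap incurred on these markings.

Call a state \emph{accurate} if, for every $p\ge2$, it is $(p,B)$-accurate for some $B$. If all states that a run of $(s,a)$ can visit are accurate, then Proposition~\ref{prop:key} and~\eqref{eq:down} give $\norm{D_k(s,a)}_p=O(k^{-1/2})$ for every $p\ge2$. When $a$ is optimal, these states are proper descendants of $s$ in the acyclic graph of optimal transitions. By induction along that graph, all states are accurate. The bound on $D_k$ therefore holds for every pair, optimal or not. Taking $p=4$, we obtain $\sum_k\E\bigl[(U_k+D_k)^4\bigr]<\infty$, so $\hQ\to Q$ almost surely.

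\paragraph{Regret.}
Now start a run at the first visit of each of the first $T$ episodes. The comparison above shows that $R_T$ is at most the expected number of suboptimal choices within these runs. Fix a state $s$, mark its at most $T$ visits within the runs, and take $\ve=\Delta_0/4$. By~\eqref{eq:decomp}, a suboptimal choice at a regular visit requires $O_i+L_i\ge\ve$ or $\psi_i>\ve$. Lemmas~\ref{lem:over} and~\ref{lem:odds} bound the expected number of visits of the first kind by a constant that does not depend on $T$.

For the second kind, let $m\ge1$. By~\eqref{eq:distinct}, at most $Km$ regular visits have $N_i(A_i)\le m$. At the others, $\psi_i>\ve$ requires $\max_aY(a)>\ve\sqrt m/C(s)$. By~\eqref{eq:tail}, the expected number of visits of the second kind is at most
\[
 Km+T\left(\frac{C(s)}{\ve\sqrt m}\right)^{\alpha}.
\]
Choosing $m=T^{2/(\alpha+2)}$ and summing over the states finishes the proof. \qed

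\appendix
\section{Technical proofs}
In the first two proofs we use the decreasing function $\varphi(x)=\min\{Bx^{-1/2},\,B^3\ve^{-2}x^{-3/2}\}$. Splitting its integral at $x=B^2/\ve^2$ gives
\begin{equation}\label{eq:phi}
 \sum_{k\ge1}\varphi(k)\le\int_0^\infty\varphi(x)\,dx=\frac{4B^2}{\ve}.
\end{equation}

\subsection{The proof of Lemma~\ref{lem:over}}
By~\eqref{eq:distinct}, $\sum_iO_i\le\sum_a\sum_{k\ge1}(U_k(s,a)-\ve)_+$. For $x\ge0$ we have $(x-\ve)_+\le\min\{x,x^3/\ve^2\}$. Hence~\eqref{eq:acc} implies $\norm{(U_k(s,a)-\ve)_+}_p\le\varphi(k)$. The triangle inequality and~\eqref{eq:phi} give the result. \qed

\subsection{The proof of Lemma~\ref{lem:odds}}
Write $D_k=D_k(s,a^*)$, and set
\[
 \delta_k=(D_k-\ve)_+,\qquad y_k=K\bigl(\sqrt k\,D_k/C\bigr)^\alpha .
\]
Let $F_k$ be the number of regular marked visits with $N_i(a^*)=k$ and $L_i>0$. At such a visit $I_i\ge\hQ^{(k)}(s,a^*)$, so $L_i\le\delta_k$. Therefore
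\[
 \sum_iL_i\le\sum_{k\ge1}\delta_kF_k,
\]
and $F_k=0$ when $D_k=0$. Let $\cH_k$ be the $\sigma$-field of the history up to the end of the episode in which the $k$-th return of $(s,a^*)$ is recorded, or of the entire history if there is no such episode. Then $\delta_k$ and $y_k$ are $\cH_k$-measurable, and $F_k$ is $\cH_{k+1}$-measurable.

We now bound the tail of $F_k$ when $D_k>0$. This is the odds argument of \citep{AG13,CGLN17}, restricted to marked visits. Call a regular marked visit with $N_i(a^*)=k$ \emph{open} if the indices of all actions other than $a^*$ are below $V(s)-\ve$. Only open visits contribute to $F_k$, and whether a visit is open is decided before $Y(a^*)$ is revealed.

An open visit contributes only if the index of $a^*$ is also below $V(s)-\ve$. This requires $CY(a^*)<\sqrt k\,D_k$, which has conditional probability $e^{-1/y_k}$ by~\eqref{eq:tail}. If an open visit does not contribute, then $a^*$ is played, and its count exceeds $k$ at all later marked visits. So $F_k\ge m$ requires that the first $m$ open visits occur and all contribute, whence
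\[
 \Prob[F_k\ge m\mid\cH_k]\le e^{-m/y_k}\qquad\text{for }m=1,2,\dots
\]
Given $\cH_k$, the variable $F_k$ is thus dominated by an exponential variable with mean $y_k$. It follows that $\E[F_k\mid\cH_k]\le y_k$ and $\E[F_k^p\mid\cH_k]\le(py_k)^p$.

Let $w_k=\norm{\delta_ky_k}_p$. Since $\delta_k\le\min\{1,D_k,D_k^3/\ve^2\}$, condition~\eqref{eq:acc} gives $w_k\le\kappa\min\{1,\varphi(k)\}$. By~\eqref{eq:phi},
\[
 \sum_kw_k\le\frac{4\kappa B^2}{\ve}\qquad\text{and}\qquad\sum_kw_k^2\le\frac{4\kappa^2B^2}{\ve}.
\]
The martingale differences $M_k=\delta_k(F_k-\E[F_k\mid\cH_k])$ satisfy $\norm{M_k}_p\le(p+1)w_k$. Applying~\eqref{eq:burk} to finite sums and then using monotone convergence,
\[
 \Bigl\|\sum_k\delta_kF_k\Bigr\|_p\le\sum_kw_k+p^2\Bigl(\sum_kw_k^2\Bigr)^{1/2}\le\frac{4\kappa B^2}{\ve}+\frac{2p^2\kappa B}{\sqrt\ve}\le\frac{6\kappa B^2}{\ve},
\]
where the last step uses $p^2\le B$ and $\ve\le1$. \qed

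\subsection{The proof of Lemma~\ref{lem:pert}}
For $x,y\ge0$ we have $xy\le\ve y^3+x^{3/2}\ve^{-1/2}$, as one sees by considering the cases $x\le\ve y^2$ and $x>\ve y^2$. At a regular visit, apply this with $x=x_i=C/\sqrt{N_i(A_i)}$ and $y=\max_aY(a)$. We obtain
\[
 \min\{1,\psi_i\}\le\xi_i+x_i^{3/2}\ve^{-1/2},\qquad\text{where }\xi_i=\min\bigl\{1,\ \ve\max_aY(a)^3\bigr\}.
\]
The second term is at most $\ve$ when $N_i(A_i)>C^2/\ve^2$. By~\eqref{eq:distinct}, its sum over the remaining regular visits is at most
\[
 KC^{3/2}\ve^{-1/2}\sum_{1\le k\le C^2/\ve^2}k^{-3/4}\le\frac{4KC^2}{\ve}.
\]
Set $\xi_i=0$ at visits that are not regular. By~\eqref{eq:tail} and $\alpha\ge4$, we have $\E[\max_aY(a)^3]\le1+\int_1^\infty x^{-4/3}dx=4$. Hence the conditional expectation of $e^{\xi_i}$ given the past is at most $1+4(e-1)\ve\le e^{7\ve}$. So $\exp\bigl(\sum_{i\le m}(\xi_i-7\ve)\bigr)$ is a nonnegative supermartingale in $m$. By Ville's maximal inequality, $\sup_m\sum_{i\le m}(\xi_i-7\ve)$ exceeds $x$ with probability at most $e^{-x}$, so its $L^p$ norm is at most $p$. The norm in the lemma is therefore at most $4KC^2/\ve+p\le5KB^2/\ve$. \qed

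\subsection{The proof of Theorem~\ref{thm:lower}}\label{app:lower}
We combine the standard combination lock with the change of measure of \citep{ACFS02}. The states are $1,\dots,H$, and episodes start at state $1$. Fix $\theta\in\{1,\dots,K\}^H$ and $\eta\in[0,1/6]$. At a state $j<H$, action $\theta_j$ leads to $j+1$ with reward $0$. At state $H$, action $\theta_H$ ends the episode with a Bernoulli reward of mean $1/2+\eta$. Every other action ends the episode with a Bernoulli reward of mean $1/2$. Let $\Prob_{\theta,\eta}$ be the law of the first $T$ episodes. Let $n_j$ be the number of plays of $\theta_j$ at state $j$, with $n_0=T$. Then $R_T=\eta\,(T-\E_{\theta,\eta}[n_H])$.

For $\eta=0$, the return of each episode can be generated as a fair coin that is independent of the actions in that episode. Since the rule is local, the joint law of the visits and actions at states $1,\dots,j$ then depends only on $\theta_1,\dots,\theta_{j-1}$. Averaging $\E_{\theta,0}[n_j]$ over $\theta_j$ therefore gives $\E_{\theta,0}[n_{j-1}]/K$. Hence some $\theta$ satisfies $\E_{\theta,0}[n_H]\le T/K^H$.

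Fix this $\theta$ and take $\eta=\frac16\sqrt{K^H/T}\le\frac16$. By the chain rule,
\[
 \mathrm{KL}\bigl(\Prob_{\theta,0}\,\|\,\Prob_{\theta,\eta}\bigr)=\frac{\E_{\theta,0}[n_H]}{2}\log\frac1{1-4\eta^2}\le\frac{4\eta^2T}{K^H}=\frac19 .
\]
Pinsker's inequality gives $\E_{\theta,\eta}[n_H]\le T/2+T/\sqrt{18}\le3T/4$. Thus $R_T\ge\eta T/4=\frac1{24}\sqrt{K^HT}$. \qed

\end{document}
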